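# A Sharp Bound on the Number of Control Constraints Removable by a Faithful Valentine Substitution Without Additional Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the number of affine constraints on a control $u\in\mathbb R^s$ that can be removed by a substitution $u=\varphi(w)$ in $s$ variables. The substitution is assumed to be smooth, periodic in $p$ variables and proper in the others, and to create neither false local minima nor false second order points. If the control set has interior points and is defined by $m$ irredundant inequalities of rank $\rho$, we prove that $m\le\rho+p$. The substitution of Pironneau and Polak attains equality, and equality forces the control set to be combinatorially equivalent to one of theirs. We also construct such substitutions for all products of simplices, and show that, for $s\ge2$, one additional variable makes the number of removable constraints unbounded.

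## 1. Introduction.

A method for optimal control problems without control constraints can sometimes be applied to constrained problems by a change of variables. Pironneau and Polak [10] extend their dual method of centers in this way, using a device named after Valentine [14]. Each two-sided constraint is absorbed by a cosine and each one-sided constraint by a square. The number of variables is unchanged, no local minima are created, and the first and second order conditions for the new problem imply the first order condition for the old one. The price is their assumption (5.2)(ii), that the constraint vectors are linearly independent. We ask how far a better formula with the same properties could relax this assumption.

The two optimality properties were characterized point by point by Levin, Kileel and Boumal [9]. For squared variables they have also been studied by Ding and Wright [6] and by Tang and Toh [12]. The last paper covers general polyhedra, but the new variables remain subject to equality constraints. Pointwise criteria cannot settle our question, because squares work perfectly well near each point of a simple polyhedron. We know of no earlier bound on the total number of constraints.

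The obstruction turns out to be global. We show that every substitution satisfying Definitions (2.2) and (2.3), with no additional variables, lifts to a map of nonzero degree onto the manifold of squared slack variables. No normal form for the substitution is assumed. The bound $m\le\rho+p$ and its equality case, Theorem (3.9), then follow from the cohomology of that manifold, for which we use results of Davis [4], Cao and Lü [2] and Ustinovskii [13]. Section 4 applies the bound to the problem in [10]. Section 5 gives constructions that go beyond the assumption of independence.

## 2. Substitutions and Optimality.

Smooth means $C^\infty$, manifolds have no boundary, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**2.1. Assumption:** The control set
$$U=\{u\in\mathbb R^s\mid \ell_i(u)\ge0,\ i=1,\dots,m\}$$
has interior points, the $\ell_i$ are affine, and none of the inequalities is redundant. □

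We write $F_i=U\cap\{\ell_i=0\}$ for the facets and $\rho$ for the rank of the vectors $\nabla\ell_i$. The set $U$ is *simple* if the gradients of the active constraints are linearly independent at each of its points.

**2.2. Definition:** A *substitution with $d$ variables and $p$ periods* is a smooth proper map $\varphi$ of $\mathbb T^p\times\mathbb R^{d-p}$ onto $U$. □

Properness says that bounded controls correspond to bounded new variables, up to periods. It is relevant here because the convergence results in [10] require bounded iterates.

A *second order point* of a function is a point at which its gradient vanishes and its Hessian is positive semidefinite. A point $u$ is *stationary* for $f$ on a polyhedron if $\langle\nabla f(u),u'-u\rangle\ge0$ for every $u'$ in the polyhedron. On a manifold, stationary means critical.

**2.3. Definition:** Let $N$ be a polyhedron or a manifold. A smooth map $\varphi$ from a manifold onto $N$ is *faithful* if

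(i) it is open as a map into $N$, and

(ii) for every smooth $f$, it takes second order points of $f\circ\varphi$ to stationary points of $f$ on $N$. □

These are the properties "local ⇒ local" and "2 ⇒ 1" of [9]. By Theorem 2.3 of [9], (i) holds if and only if, for every smooth $f$, local minimizers of $f\circ\varphi$ are taken to local minimizers of $f$.

**2.4. Proposition:**

(i) A product of faithful maps is faithful.

(ii) Let $\beta$ be a faithful map onto a manifold $M$, and let $\chi:M\to N$ be faithful. If $\chi$ is a submersion at every critical value of $\beta$, then $\chi\circ\beta$ is faithful.

(iii) Let $\varphi$ map a manifold onto $N$. Suppose that each point and its image are the origins of coordinates in which $N$ is $\mathbb R^a\times C$, with $C$ a polyhedral cone, and $\varphi(x,y)=(x,q(y))$. Suppose that $q$ is homogeneous quadratic and maps the unit ball onto a neighborhood of $0$ in $C$. Then $\varphi$ is faithful.

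*Proof:* Openness is clear in each case. For (i), vary one factor at a time.

For (ii), let $w$ be a second order point of $f\circ\chi\circ\beta$. If $\beta$ is a submersion at $w$, then $\beta(w)$ is a second order point of $f\circ\chi$, and the faithfulness of $\chi$ applies. Otherwise $\beta(w)$ is a critical point of $f\circ\chi$ at which $\chi$ is a submersion, so that $df=0$ at its image.

For (iii), let $(c',c'')$ be the gradient of $f$ at the origin. The first order condition gives $c'=0$. The second order condition gives $\langle c'',q(y)\rangle\ge0$ for all $y$, so $c''$ is nonnegative on $C$. □

Part (iii) covers submersions, for which $C=\{0\}$, as well as the square and the cosine.

**2.5. Lemma:** Let $\varphi$ be a faithful map onto $U$. Suppose that $\langle c,\varphi\rangle$ has a critical point at $w$, with Hessian $Q$, and let $E=\ker D\varphi(w)$. If $Q$ is positive semidefinite on $E$, and every $\xi\in E$ with $Q(\xi,\xi)=0$ belongs to $\ker Q$, then $\varphi(w)$ minimizes $\langle c,\cdot\rangle$ on $U$.

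*Proof:* Pass to the quotient by $E\cap\ker Q$. There $Q$ is positive definite on the kernel of $D\varphi(w)$. Hence $Q+2A\,D\varphi(w)^TD\varphi(w)$ is positive semidefinite for large $A$. Apply (2.3)(ii) to $f(u)=\langle c,u\rangle+A|u-\varphi(w)|^2$. □

## 3. A Bound on the Number of Constraints.

Throughout this section, $\varphi$ is a faithful substitution with $s$ variables and $p$ periods. We put
$$g_i=\ell_i\circ\varphi,\qquad Y_i=\{g_i=0\},\qquad J=\det D\varphi,\qquad \Sigma_k=\{\operatorname{rank}D\varphi\le k\}.$$
Since $g_i\ge0$, its gradient vanishes on $Y_i$. Consequently the rank of $D\varphi$ is at most $s-k$ over a face of codimension $k$.

We shall use three facts about topological dimension.

- **(D1)** For a smooth map, the image of the set where the rank is at most $k$ has Hausdorff dimension at most $k$ [7, 3.4.3], and hence topological dimension at most $k$ [8, Ch. VII].
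- **(D2)** A closed continuous map of separable metric spaces with finite fibers does not lower dimension [8, Ch. VI].
- **(D3)** A connected $n$-manifold remains connected when a set of dimension at most $n-2$ is removed [8, Ch. IV].

**3.1. Lemma:** If $\varphi(w)\in\operatorname{int}U$, then $\operatorname{rank}D\varphi(w)\ne s-1$.

*Proof:* Suppose otherwise. After permuting the coordinates of $u$, we can choose coordinates $(x,y)\in\mathbb R^{s-1}\times\mathbb R$ centered at $w$ in which $\varphi=(x,g(x,y))$ and $g_y(0,0)=0$.

At a nearby point where $g_y=0$, consider $c=\pm(-g_x,1)$. If $g_{yy}\ne0$, or if $g_{yy}=0$ and $g_{xy}=0$, then Lemma (2.5) applies for one of the signs. This is impossible, since an interior point cannot minimize a nonzero linear function.

Thus $g_{yy}=0$ and $g_{xy}\ne0$ wherever $g_y=0$. The set $\{g_y=0\}$ is therefore a smooth hypersurface to which $\partial/\partial y$ is tangent, and so it contains the points $(0,y)$ for small $y$. Hence $g(0,y)$ is constant. The image of a small neighborhood of $w$ then meets the line $x=0$ in only one point, contrary to openness. □

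The counting argument in the next proof goes back to Church's work on differentiable open maps [3].

**3.2. Lemma:** The fibers of $\varphi$ are finite, and $\dim\Sigma_k\le k$ for every $k\ge0$.

*Proof:* The set $O=\operatorname{int}U\setminus\varphi(\Sigma_{s-2})$ is open by properness. By (D1) and (D3), it is connected and dense in $U$. Over $O$, Lemma (3.1) shows that $\varphi$ is a proper local diffeomorphism, and hence a covering with a finite number $\nu$ of sheets.

If a fiber contained $\nu+1$ points, the images of disjoint neighborhoods of these points would have a common point in $O$, by openness. So every fiber has at most $\nu$ points. Now apply (D1) and (D2) to the closed set $\Sigma_k$. □

We turn to the boundary of $U$. The next proof uses the fact that facets give linear factors of a determinant, as in [11] and [1].

**3.3. Lemma:** The set $U$ is simple. Moreover, suppose that $\varphi(w)$ lies in the relative interior of a face of codimension $k\ge1$ and that $\operatorname{rank}D\varphi(w)=s-k$. Then $\ker D\varphi(w)$ has linear coordinates in which the quadratic Taylor terms of the $k$ active functions $g_i$ are $y_1^2,\dots,y_k^2$.

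*Proof:* By (D1) and surjectivity, every proper face has such a point $w$. Let $V$ be the set of active indices, and let $Q_i$, $i\in V$, be the Hessians of the $g_i$ at $w$. They are positive semidefinite. Let $E_1$ be a complement of $E\cap\bigcap_i\ker Q_i$ in $E=\ker D\varphi(w)$.

The vectors $c$ minimized on $U$ at $\varphi(w)$ form a pointed cone $C$ of dimension $k$, whose extreme rays are spanned by the $\nabla\ell_i$, $i\in V$. For $c$ in the span of $C$, let $Q(c)$ be the Hessian of $\langle c,\varphi\rangle$, restricted to $E_1$. It is positive semidefinite on $C$ and positive definite on the relative interior of $C$. Conversely, if $Q(c)$ is positive definite, then $c\in C$ by Lemma (2.5). Since definiteness is an open condition, $Q(c)$ is singular on the relative boundary of $C$.

Thus $\det Q(c)$ is a nonzero polynomial of degree $\dim E_1\le k$, divisible by the linear form of each facet of $C$. A pointed cone of dimension $k$ has at least $k$ facets, and has exactly $k$ only if it is simplicial. Hence $|V|=k$ and $E_1=E$. This proves that $U$ is simple.

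For each $i\in V$, the form $\sum_{j\ne i}Q_j$ has a nonzero null vector $e_i\in E$. Then $Q_je_i=0$ for $j\ne i$, and $Q_i(e_i,e_i)>0$. The $e_i$ are orthogonal for the definite form $\sum_jQ_j$ on $E$. After scaling, they form the required basis. □

**3.4. Lemma:** Near each of its zeros, $g_i$ is the square of a smooth function with nonzero gradient.

*Proof:* Let $w\in Y_i$. The Hessian of $g_i$ at $w$ is nonzero, since otherwise $f=-\ell_i$ would violate (2.3)(ii). By the Morse lemma with parameters, there are coordinates on a box $B$ about $w$ in which

**3.5.** $\qquad g_i(x,y)=y^2+h(x),\qquad h\ge0.$

Call $w$ *good* if $Y_i$ is a smooth hypersurface near $w$. This is equivalent to the vanishing of $h$ near $w$, so we must show that every zero is good.

*Step 1: Zeros of rank $s-1$ are good, and they are dense in $Y_i$.* Such a zero lies over the relative interior of $F_i$. Choose affine coordinates $(x,\ell_i)$ on $\mathbb R^s$. By Lemma (3.3) we may use $x\circ\varphi$ as the parameter in (3.5), so that $\varphi=(x,y^2+h(x))$. Openness forces $h=0$ near $w$. In particular, $J$ takes both signs near $w$.

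For density, observe that the image of any neighborhood of a point of $Y_i$ contains a nonempty relatively open subset of $F_i$. By (D1), this subset is not contained in $\varphi(\Sigma_{s-2})$.

*Step 2: Every zero over the relative interior of $F_i$ is good.* Choose $B$ so that it meets no other $Y_j$. If $h$ does not vanish identically, then $B\setminus Y_i$ is connected. By Lemma (3.2) and (D3), so is $B\setminus(Y_i\cup\Sigma_{s-2})$. By Lemma (3.1), this is exactly the part of $B$ where $J\ne0$. But $J$ takes both signs in $B$ by Step 1, a contradiction.

*Step 3: A zero of rank $s-2$ over a face of codimension two is good.* Let the active indices be $i=1$ and $2$. By Lemma (3.3), there are coordinates $(x,y_1,y_2)$ centered at $w$, and affine coordinates on $\mathbb R^s$, such that
$$\varphi=(x,g_1,g_2),\qquad g_j(0,y)=y_j^2+O(|y|^3).$$
Near $w$, the set $Y_1$ lies in the smooth hypersurface $L=\{\partial g_1/\partial y_1=0\}$. The set $Y_1\cap Y_2$ lies in $L'=L\cap\{\partial g_2/\partial y_2=0\}$, which is a smooth hypersurface of $L$. In a suitable neighborhood, $L\setminus L'$ has two components, distinguished by the sign of $\partial g_2/\partial y_2$. By Step 2, $Y_1\setminus L'$ is open and closed in $L\setminus L'$. It is therefore enough to show that it meets both components.

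In these coordinates the Jacobian on $x=0$ is $4y_1y_2+O(|y|^3)$. For each small $t\ne0$, it vanishes at some point $(0,y_1,t)$ with $|y_1|\le|t|$. At that point $g_2>0$, and $\partial g_2/\partial y_2$ has the sign of $t$. The rank there is $s-1$, so Lemma (3.1) forces $g_1=0$. Taking $t$ of both signs completes the step.

*Step 4: Every zero is good.* The zeros not covered by Steps 2 and 3 lie in $\Sigma_{s-3}$. Suppose that $w$ is not good, and consider the connected $(s-1)$-manifold $\{y=0\}$ in (3.5). Its subset $\{h>0\}$ is open and nonempty. Its set of good zeros is open, and nonempty by Step 1. These two sets are disjoint, and the rest of the manifold lies in $\Sigma_{s-3}$. This contradicts Lemma (3.2) and (D3). □

Now introduce a squared slack variable for every constraint, and let

**3.6.** $\qquad Z=\{(u,\eta)\in\mathbb R^s\times\mathbb R^m\mid \ell_i(u)=\eta_i^2,\ i=1,\dots,m\}.$

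For a polytope, this is the real moment-angle manifold of $U$. Since $U$ is simple, $Z$ is a smooth $s$-manifold, with local coordinates consisting of the active $\eta_i$ and some affine functions of $u$. These coordinates show that
$$\omega=\frac{du_1\wedge\dots\wedge du_s}{\eta_1\cdots\eta_m}$$
extends to a nowhere vanishing form on $Z$. The manifold consists of $2^m$ copies of $U$, one for each choice of signs. Two copies differing in the $i$-th sign meet over $F_i$, so $Z$ is connected. All cohomology below has real coefficients.

**3.7. Theorem:** The graded algebra $H^*(Z)$ embeds in the exterior algebra $\Lambda^*\mathbb R^p$.

*Proof:* Regard $\varphi$ as a map on $\mathbb R^s$. By Lemma (3.4), the germs of smooth square roots of $g_i$ form a two-sheeted covering of $\mathbb R^s$. Hence $g_i=\eta_i^2$ for a smooth function $\eta_i$, unique up to sign. Translation by a period takes $\eta_i$ to $\pm\eta_i$. We therefore obtain a smooth proper map
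$$\psi=(\varphi,\eta_1,\dots,\eta_m):\ X=(\mathbb R/4\pi\mathbb Z)^p\times\mathbb R^{s-p}\longrightarrow Z .$$

Write $\psi^*\omega=j\,dw$, so that $J=j\,\eta_1\cdots\eta_m$. The function $j$ has no zeros outside $\Sigma_{s-2}$. Over the interior of $U$ this is Lemma (3.1), and over the boundary it follows from the form $(x,y^2)$ found in Step 1 above. Since $X\setminus\Sigma_{s-2}$ is connected, $j$ has a constant sign on it. Thus $\deg\psi\ne0$.

If $\alpha\in H^*(Z)$ is homogeneous and nonzero, Poincaré duality gives a compactly supported class $\alpha'$ with $\int_Z\alpha\wedge\alpha'\ne0$. Then
$$\int_X\psi^*\alpha\wedge\psi^*\alpha'=\deg\psi\int_Z\alpha\wedge\alpha'\ne0 .$$
Hence $\psi^*$ is injective. Finally, $H^*(X)=\Lambda^*\mathbb R^p$. □

Let $K$ be the simplicial complex of all $\sigma\subset\{1,\dots,m\}$ for which the facets $F_i$, $i\in\sigma$, have a common point. We include the empty set. Let $K_I$ consist of the members of $K$ contained in $I$.

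The sign changes of the $\eta_i$ act on $Z$. Let $H_I^q$ be the space of classes of degree $q$ that are odd in $\eta_i$ for $i\in I$ and even for $i\notin I$. The formula for the cohomology of a reflection space [4], together with the nerve theorem, gives

**3.8.** $\qquad\displaystyle H^q(Z)=\bigoplus_IH^q_I,\qquad H_I^q\cong H^q\Big(U,\bigcup_{i\in I}F_i\Big)\cong\widetilde H^{q-1}(K_I),$

where $\widetilde H^{-1}(K_\emptyset)=\mathbb R$. Indeed, in a symmetric triangulation of $Z$, a cochain with these parities is the same as a cochain on one copy of $U$ that vanishes on the $F_i$, $i\in I$. Products of classes from $H_I^*$ and $H_{I'}^*$ lie in $H^*_{I\triangle I'}$, where $\triangle$ denotes symmetric difference.

**3.9. Theorem:** Suppose that $U$ satisfies (2.1) and has a faithful substitution with $s$ variables and $p$ periods. Then $U$ is simple, and the following hold.

(i) $m\le\rho+p$. In particular, $m\le2s$.

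(ii) If $m=\rho+p$, then $U$ is combinatorially equivalent to
$$[0,1]^p\times[0,\infty)^{\rho-p}\times\mathbb R^{s-\rho}.$$

(iii) If one normal is chosen for each pair of parallel facets of $U$, the chosen normals are linearly independent.

*Proof:* Simplicity was proved in Lemma (3.3).

(i) We show that at least $2^{m-\rho}$ of the spaces $H_I^*$ are nonzero. The resulting bound on the total Betti number is known [2], [13]; we include a short proof by Möbius inversion.

Let $V$ be the set of constraints active on a minimal nonempty face. It has $\rho$ elements and is a maximal member of $K$. By (3.8), the Euler characteristic of $H_I^*$ is $e(I)=\sum_{\sigma\in K_I}(-1)^{|\sigma|}$. For any $S$ disjoint from $V$,
$$\sum_{W\subset V}(-1)^{|V\setminus W|}\,e(S\cup W)=\sum_{\sigma\in K,\ V\subset\sigma\subset S\cup V}(-1)^{|\sigma|}=(-1)^\rho .$$
So for each of the $2^{m-\rho}$ sets $S$, some $H^*_{S\cup W}$ is nonzero. Theorem (3.7) gives $2^{m-\rho}\le2^p$.

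(ii) In the case of equality, the embedding in (3.7) is an isomorphism and each nonzero $H_I^*$ has dimension one. Choose a basis $\alpha_1,\dots,\alpha_p$ of $H^1(Z)$ with $\alpha_a\in H^1_{I_a}$. The sets $I_a$ are distinct. Since the $\alpha_a$ generate the algebra, every $I$ with $H_I^*\ne0$ is a symmetric difference of some of the $I_a$.

Call a two-element set *missing* if it is not in $K$. By (3.8), every missing pair is one of the $I_a$. Two distinct missing pairs are disjoint. Otherwise the product of their classes would be a nonzero element of $H_I^2$ with $|I|=2$, whereas $\widetilde H^1(K_I)=0$.

Each $K_{I_a}$ is disconnected. A disconnected complex with three or more vertices has two overlapping missing pairs. Hence $I_1,\dots,I_p$ are disjoint missing pairs.

If $I$ is a minimal set outside $K$, then $K_I$ is the boundary of a simplex, so $H_I^*\ne0$. Thus $I$ is a union of some of the $I_a$, and by minimality it is one of them. A set of facets therefore has a common point exactly when it contains none of these $p$ pairs. The same rule holds for the stated product. Since the nonempty faces of a simple polyhedron correspond to the members of $K$, assertion (ii) follows.

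(iii) For each parallel pair, scale the constraints so that $\ell_i+\ell_j=1$. On $Z$ we can then write $(\eta_i,\eta_j)=(\cos\theta,\sin\theta)$, and the closed form $d\theta$ defines a class in $H^1_{\{i,j\}}$. This class is nonzero, because four lifts of a segment from $F_i$ to $F_j$ form a loop on which $\theta$ increases by $2\pi$.

The classes of different pairs lie in different summands, so they are independent. By (3.7), their product is nonzero. But $d\theta$ is a multiple of $d\ell_i$ on the dense open set where $\eta_i\eta_j\ne0$. If the normals were dependent, the product of these forms would vanish identically. □

## 4. An Application to Problems with Affine Constraints on the Control.

Consider the problem

**4.1.** $\qquad\displaystyle\min\Big\{\int_{t_0}^{t_f}h^0(x,u,t)\,dt\ \Big|\ \dot x=h(x,u,t),\ g_0(x(t_0))\le0,\ g_f(x(t_f))\le0,\ u(t)\in U\Big\},$

with data as in [10] and smooth in $u$. Setting $u(t)=\varphi(w(t))$ gives a *derived problem* without control constraints. Faithfulness is the condition under which this reduction can be relied on for all data.

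**4.2. Proposition:** Let $\varphi$ be a substitution.

(i) If $\varphi$ is faithful and $w(\cdot)$ satisfies the first order conditions and the Legendre condition for the derived problem, then $\varphi(w(\cdot))$ satisfies the maximum principle in differential form for (4.1).

(ii) If $\varphi$ is not faithful, there are a problem (4.1) and a constant control $w$ with one of the following defects. Either $w$ is an $L_\infty$-local minimizer and $\varphi(w)$ is not, or $w$ has zero first variation and nonnegative second variation while $\varphi(w)$ violates the maximum principle in differential form.

*Proof:* The two problems have the same adjoint equation and transversality conditions. Let $\mathcal H$ be the Hamiltonian at time $t$, as a function of $u$. The remaining conditions in (i) say that $w(t)$ is a second order point of $-\mathcal H\circ\varphi$ for almost all $t$. Apply (2.3)(ii).

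For (ii), take a smooth $f$ exhibiting the failure of (2.3)(i) or (2.3)(ii). Let $h=0$ and $h^0=f(u)$, and omit the boundary constraints. □

The control set in [10] is

**4.3.** $\qquad U=\{u\mid b^k\le\langle a_k,u\rangle\le c^k,\ k=1,\dots,r\},$

where $b^k$ is finite for $k\le r'$ and $b^k=-\infty$ for $k>r'$. Thus $m=r+r'$. When the $a_k$ are independent, $U$ is affinely a product of $r'$ intervals, $r-r'$ half lines and $s-r$ lines. By (2.4), cosines and squares give a faithful substitution with $p=r'$, and $m=\rho+p$. So the bound in Theorem (3.9) is attained whenever $0\le p\le\rho\le s$, and the sets treated in [10] realize every extremal combinatorial type.

**4.4. Corollary:** Suppose that the set (4.3) has interior points and that none of its $r+r'$ inequalities is redundant.

(i) It has a faithful substitution with $s$ variables and at most $r'$ periods if and only if $a_1,\dots,a_r$ are linearly independent.

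(ii) If all the constraints are two-sided, the same equivalence holds with no restriction on the number of periods.

*Proof:* Sufficiency has just been shown. For necessity in (i), Theorem (3.9)(i) gives $r+r'\le\rho+r'$. For (ii), use Theorem (3.9)(iii). □

For example, let $s\ge2$ and add the single constraint $\sum_k u^k\le s-1$ to the box $|u^k|\le1$. The resulting set is simple, so squares remove its constraints near every point. It has $2s+1$ facets, and therefore has no faithful substitution with $s$ variables.

## 5. Extensions to Dependent Constraints.

Theorem (3.9) allows two ways of going beyond [10]: using more periods, and using more variables. We show that both succeed.

We need two facts. First, by Theorem (A1) in the Appendix, there is a faithful map $\mathbb T^n\to S^n$ whose critical values lie in any prescribed nonempty open set. Second, combinatorially equivalent simple polytopes are diffeomorphic as manifolds with corners [15], [5]. Composition with such a diffeomorphism preserves faithfulness.

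**5.1. Theorem:** Let $U$ be a product of simplices of dimensions $n_1,\dots,n_k$ with half lines and lines, or a polytope combinatorially equivalent to the product of these simplices. Then $U$ has a faithful substitution with $s$ variables and $n_1+\dots+n_k$ periods. It has none with $s$ variables and fewer periods.

*Proof:* The familiar map $y\mapsto(y_0^2,\dots,y_n^2)$ of $S^n$ onto the simplex is faithful by (2.4)(iii); see also [9]. It is a local diffeomorphism where all $y_i>0$. Place the critical values of the map in (A1) in that region and apply (2.4)(ii). This treats one simplex, and products and diffeomorphisms give the general case.

For the stated product, $Z$ is diffeomorphic to the product of $S^{n_1}\times\dots\times S^{n_k}$ with a Euclidean space. It has nonzero cohomology in degree $\sum n_j$, so $p\ge\sum n_j$ by (3.7). For a polytope, properness already forces $p=s$. □

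**5.2. Corollary:** Let $U$ be a polytope satisfying (2.1).

(i) If $m\ge2s$, then $U$ has a faithful substitution with $s$ variables if and only if it is combinatorially a cube.

(ii) If $s\le3$, then $U$ has such a substitution if and only if it is combinatorially a product of simplices.

*Proof:* Combine (3.9) and (5.1). The only simple polytopes with $s\le3$ and $m<2s$ are the triangle, the tetrahedron and the triangular prism. □

**5.3. Theorem:** Every convex polygon with $m\ge4$ sides has a faithful substitution $\mathbb T^3\to U$. Consequently, for each $s\ge2$, there are polytopes in $\mathbb R^s$ with arbitrarily many facets that have faithful substitutions with $s+1$ variables.

*Proof:* The second assertion follows from the first by taking products with intervals. By (A1) and (2.4)(ii), it suffices to construct a faithful map $S^3\to U$ that is a submersion somewhere. We begin with $m$ even and number the sides cyclically.

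*Step 1: Construction.* Let $A$ be the product of the $\ell_i$ with $i$ odd, and $B$ the product of those with $i$ even. Multiply them by positive smooth functions so that, near each vertex, they equal the two $\ell_i$ active there. Near $\partial U$, the set $\{A=B\}$ in $U$ consists of one short segment issuing from each vertex.

Extend these segments to a family $\Gamma_+$ of disjoint smooth arcs through $\operatorname{int}U$, each joining the two ends of an odd side. Define $\Gamma_-$ in the same way for the even sides. The two families may cross each other.

Choose smooth functions $d_\pm$ on $\operatorname{int}U$ that equal $\log(B/A)$ near $\partial U$, vanish exactly on $\Gamma_\pm$, and have nonzero gradient there. A partition of unity provides them, because the sign of $\log(B/A)$ alternates from side to side. Put
$$b_\pm=\pm\sqrt A\,e^{d_\pm/2},\qquad G_1=A-t^2,\qquad G_2=(b_+-t)(t-b_-).$$
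Near $\partial U$ we have $G_2=B-t^2$, so both functions are smooth on $U\times\mathbb R$. Let

**5.4.** $\qquad M=\{(u,t,y_1,y_2)\in U\times\mathbb R^3\mid y_1^2=G_1(u,t),\ y_2^2=G_2(u,t)\},$

and let $\chi:M\to U$ be the projection. It is onto, as we see by taking $t=0$.

*Step 2: $M$ is a smooth manifold and $\chi$ is faithful.* We exhibit the coordinates required in (2.4)(iii).

- Over a vertex, use $(A,B)$ on $U$ and $(t,y_1,y_2)$ on $M$. Then $\chi=(y_1^2+t^2,\ y_2^2+t^2)$.
- Over the relative interior of an odd side, $t=y_1=0$ and $y_2\ne0$. With coordinates $(x,A)$ on $U$, we have $\chi=(x,\ y_1^2+t^2)$. Even sides are similar.
- Over $\operatorname{int}U$, each $G_j$ has simple roots in $t$. If at most one $y_j$ vanishes, then $u$ and one of $t,y_1,y_2$ are coordinates on $M$, and $\chi$ is a submersion.
- If $y_1=y_2=0$ over $\operatorname{int}U$, then $t=\pm\sqrt A=b_\pm$. Take the upper sign, the other case being similar. After rescaling the $y_j$ by positive functions, the equations become $y_1^2=\sqrt A-t$ and $y_2^2=b_+-t$. With coordinates $(x,\,b_+-\sqrt A)$ on $U$, we have $\chi=(x,\ y_2^2-y_1^2)$.

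*Step 3: $M$ is a sphere.* The set $P=\{G_1\ge0,\ G_2\ge0\}\subset U\times\mathbb R$ is the region between two continuous graphs that meet exactly over $\partial U$. It is a topological ball. Its boundary is the union of the sets $D_j=P\cap\{G_j=0\}$, $j=1,2$.

The intersection $D_1\cap D_2$ consists of $\Gamma_+$ lifted to the upper graph and $\Gamma_-$ lifted to the lower graph. These arcs join consecutive vertices alternately above and below, so they form one simple closed curve. Its complement in $\partial P$ is the disjoint union of the nonempty open sets $D_1\setminus D_2$ and $D_2\setminus D_1$. By the Schoenflies theorem, $D_1$ and $D_2$ are discs.

Hence $(P,D_1,D_2)$ is homeomorphic to the quarter $\{y_1\ge0,\ y_2\ge0\}$ of $S^3$ with its two faces. Both $M$ and $S^3$ are obtained by reflecting in the two faces, so they are homeomorphic. In dimension three they are therefore diffeomorphic.

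*Step 4: An odd number of sides.* It is enough to treat one polygon for each odd $m\ge5$. Cut a small corner from an even polygon by the constraint $\ell=\ell_1+\ell_2-\varepsilon\ge0$, and let
$$M'=\{(w,y)\in M\times\mathbb R\mid \ell(\chi(w))=y^2\}.$$
The set $\{\ell\circ\chi<0\}$ is the ball $y_1^2+y_2^2+2t^2<\varepsilon$ in the vertex chart. So $M'$, the double of its complement, is again a sphere.

Where $y\ne0$, the projection of $M'$ is locally $\chi$. Where $y=0$, there are three cases. If at least two of $t,y_1,y_2$ are nonzero, then $\chi$ is a submersion, and the new map is $(x,y^2)$ with one idle variable. If only $t$ is nonzero, it is $(A-B,\ell)=(y_1^2-y_2^2,\ y^2)$. If only $y_1$ is nonzero, it is $(B,\ell)=(y_2^2+t^2,\ y^2)$, and similarly for $y_2$. Proposition (2.4)(iii) applies in each case. □

In particular, the least number of variables in a faithful substitution for a convex polygon is two for triangles and quadrilaterals, and three for all other polygons.

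## Conclusion.

Among faithful substitutions that add no variables, each inequality in excess of the rank requires a period. The formula of Pironneau and Polak meets this bound exactly. For irredundant two-sided constraints, their assumption of linear independence cannot be weakened by any substitution in this class. More periods admit products of simplices, and one more variable admits every convex polygon.

Three questions remain. We have not decided whether the bound holds without openness, that is, when false local minima are tolerated provided they are stationary. For $s\ge4$, we do not know whether a polytope other than a combinatorial product of simplices can have a faithful substitution with $s$ variables. Nor do we know whether $s+1$ periodic variables suffice for every simple polytope.

## Appendix A.

The map $\gamma$ below is a smooth version of the classical two-sheeted branched covering of $S^n$ by $S^1\times S^{n-1}$.

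**A1. Theorem:** For every $n\ge1$ and every nonempty open set $O\subset S^n$, there is a faithful map $\beta_n:\mathbb T^n\to S^n$ whose critical values lie in $O$.

*Proof:* For $n=1$, take a diffeomorphism. For $n\ge2$, write a point of $S^{n-1}$ as $(\xi,b)\in\mathbb R^{n-1}\times\mathbb R$, and define $\gamma:\mathbb T\times S^{n-1}\to S^n$ by

**A.2.** $\qquad\gamma(\theta,\xi,b)=v/|v|,\qquad v=(\tau,\xi,\zeta)=(\cos\theta,\ \xi,\ b\sin\theta).$

The vector $v$ never vanishes. Put $a=\sin\theta$.

Where $(a,b)\ne0$, the map $(\theta,\xi,b)\mapsto v$ is an immersion. Indeed, if $a\ne0$ we recover $\theta$ locally from $\tau$ and then $b$ from $\zeta$. If $b\ne0$ we recover $b$ locally from $\xi$ and then $\theta$ from $(\tau,\zeta)$. The image lies in the zero set of $G=\zeta^2-(1-\tau^2)(1-|\xi|^2)$, and
$$\tfrac12\langle\nabla G(v),v\rangle=a^2b^2+\tau^2b^2+|\xi|^2a^2\ge\max(a^2,b^2)>0 .$$
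The immersion is thus transverse to the radial direction, and $\gamma$ is a local diffeomorphism at these points.

Near a point where $a=b=0$, use $x=\xi/|\xi|$, $a$ and $b$ as coordinates. On $S^n$ use $x$, $\tau^2/|\xi|^2-1$ and $\zeta/|\xi|$. Then
$$\gamma(x,a,b)=\Big(x,\ \frac{b^2-a^2}{1-b^2},\ \frac{ab}{\sqrt{1-b^2}}\Big).$$
The last two components are $(b^2-a^2,\ ab)$ up to terms of order four. They have nonzero winding number on small circles, so $\gamma$ is open at the point. Their quadratic part maps onto $\mathbb R^2$, so the argument of (2.4)(iii) gives (2.3)(ii). The image of $\gamma$ is open and compact, hence all of $S^n$. Thus $\gamma$ is faithful.

By induction, choose $\beta_{n-1}$ with critical values in $\{b>0\}$. Then $\gamma\circ(\mathrm{id}\times\beta_{n-1})$ is faithful by (2.4)(i) and (ii). Its critical values form a compact set that omits some point of $S^n$, by Sard's theorem. A contraction in stereographic coordinates from that point, followed by a rotation, carries them into $O$. Composing with this diffeomorphism gives $\beta_n$. □
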